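\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={6.5in,9.5in},centering]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate,1]{label=\textup{(\alph*)},leftmargin=*}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathrm{E}\,}
\newcommand{\Var}{\mathrm{Var}\,}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\set}[1]{\underline{#1}}
\newcommand{\dtv}[2]{d_{\mathrm{TV}}(#1,#2)}
\newcommand{\conc}[2]{\mathrm{Conc}(#1\,;\,#2)}

\begin{document}
\title{Asymptotically sharp smoothness and L\'evy concentration function
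inequalities for random diagonal sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S_n$ be the sum of the entries of an $n\times n$ matrix along an independent uniform random permutation, the entries being independent random variables. Roos (2023) bounded the total variation distance between $S_n$ and $1+S_n$ for integer entries, and the L\'evy concentration function of $S_n$ for real entries, by means of an average over the $2\times2$ submatrices. We give a bound that is smaller for every matrix. We also determine the best asymptotic constants in Roos's inequalities, both for random and for constant entries; they differ by a factor $\sqrt2$. For integer entries we then improve the order. The total variation distance is at most $1/(\sqrt{2\pi}\sigma)$, where $\sigma^2$ is a variance truncated at an arbitrary level $L$, plus a remainder of order $L/\sigma^2+L^{3/2}\ee^{-\lambda/20}$, where $\lambda$ measures aperiodicity. If the truncation removes nothing, there is a matching lower bound.
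\end{abstract}

\section{Introduction and main results}\label{s1}

Many approximation theorems for sums of random variables rest on an a priori estimate saying that the sum is spread out; see \cite{BX,RR,CF,BRR} for examples. For a random variable $Y$ with values in $\ZZ$ or in $\RR$, respectively, the quantities to be estimated are the smoothness and the L\'evy concentration function,
\begin{align*}
\dtv{Y}{1+Y}&=\sup_{A\subseteq\ZZ}|P(Y\in A)-P(1+Y\in A)|,\\
\conc{Y}{t}&=\sup_{x\in\RR}P(x\le Y\le x+t),\qquad t\in[0,\infty).
\end{align*}
We treat them together. For a Borel set $H\subseteq(0,\infty)$ and a real random variable $Y$ with distribution $R$, put
\[
d_H(Y)=d_H(R)=\inf P(Y_1-Y_0\notin H),
\]
the infimum being taken over all pairs $(Y_0,Y_1)$ with both marginals equal to $R$. By Lemma~\ref{l:basic} below,
\begin{equation}\label{e:ident}
d_{\{1\}}(Y)=\dtv{Y}{1+Y}\ \text{ if $Y$ is $\ZZ$-valued},\qquad
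d_{(t,\infty)}(Y)=\conc{Y}{t}.
\end{equation}

Throughout, $n\ge2$, $m=\lfloor n/2\rfloor$ and $\set n=\{1,\dots,n\}$. The $n\times n$ matrix $X=(X_{j,r})$ has independent real entries with distributions $Q_{j,r}$, and $\Pi$ is a uniform random permutation of $\set n$, independent of $X$. Our object is the random diagonal sum
\[
S_n=\sum_{j=1}^nX_{j,\Pi(j)}.
\]
Let $\cJ=\{(j,k,r,s)\in\set n^4\mid j\ne k,\ r\ne s\}$, and write $\langle z\rangle$ for the arithmetic mean of a function $z$ on $\cJ$. For $(j,k,r,s)\in\cJ$, let
\begin{gather*}
R(j,k,r,s)=\tfrac12(Q_{j,r}*Q_{k,s}+Q_{k,r}*Q_{j,s}),\qquad
\nu(j,k,r,s)=1-d_H(R(j,k,r,s)),\\
D(j,k,r,s)=X_{j,s}+X_{k,r}-X_{j,r}-X_{k,s}.
\end{gather*}
We put
\[
\xi=\langle\nu\rangle,\qquad \xi'=\langle\min\{\nu,\tfrac12\}\rangle,\qquad D=D(J),
\]
where $J$ is uniform on $\cJ$ and independent of $X$. The random variable $D$ is symmetric. It is distributed as the change of $S_n$ under a random transposition.

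For constant entries, the asymptotic normality of $S_n$ is the subject of Hoeffding's combinatorial central limit theorem \cite{Ho}. Chen and Fang \cite{CF} obtained a Berry--Esseen bound from a concentration inequality. Barbour, R\"ollin and Ross \cite{BRR} proved a local limit theorem for a class of integer matrices. The work closest to ours is that of Roos \cite[Theorems 1.1 and 1.2]{Roos23}. He showed, for $H=\{1\}$ and integer entries, and for $H=(t,\infty)$, that
\begin{equation}\label{e:roos}
d_H(S_n)\le\frac{C(\frac1{8\varepsilon})}{\sqrt{\pi(\frac18+\lfloor\frac m2\rfloor\xi)}}
\qquad\text{if }\varepsilon\in(0,1]\text{ and }\nu\le\varepsilon\text{ on }\cJ.
\end{equation}
Here $C\ge1$ is a decreasing function with $C(\frac14)=1.5593\dots$ and $C(\frac18)=1.9241\dots$.

More recently, Do et al.\ \cite{Do} and Hunter, Pohoata and Zhu \cite{HPZ} found strong bounds for the point probabilities of $S_n$, and in \cite{Do} also for small ball probabilities, under structural assumptions on a constant matrix. Those bounds have unspecified constants and do not control the smoothness. For sums of independent random variables, see Mattner and Roos \cite{MR}, on which \eqref{e:roos} is based, and the optimal concentration bounds of Ju\v{s}kevi\v{c}ius \cite{Ju} and Kurauskas \cite{Ku}.

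We have three main results, which are proved in Section~\ref{s2}. The first two settle the question of the asymptotic constant in \eqref{e:roos}. Let $I_0$ be the modified Bessel function of order zero, so that $\ee^{-x}I_0(x)=\frac1\pi\int_0^\pi\ee^{-2x\sin^2u}\,\dd u$.

\begin{theorem}\label{t1}
Let $H\subseteq(0,\infty)$ be a Borel set. Then
\begin{equation}\label{e:t1a}
d_H(S_n)\le\ee^{-m\xi'/2}I_0(m\xi'/2)\le\frac1{\sqrt{1+m\xi'}}.
\end{equation}
If $\xi>0$, then also
\begin{equation}\label{e:t1b}
d_H(S_n)\le\frac1{\sqrt{\pi m\xi}}+\frac{2.1}{(m\xi)^{3/2}}.
\end{equation}
\end{theorem}

\begin{theorem}\label{t2}
Let $H\subseteq(0,\infty)$ be a Borel set with $\vartheta:=P(D\in H)>0$. Then
\begin{equation}\label{e:t2}
d_H(S_n)\le\frac1{\sqrt{\pi(n-1)\vartheta}}+\frac{18}{(n-1)\vartheta}.
\end{equation}
If the $X_{j,r}$ are constants, then $\vartheta=\xi$.
\end{theorem}

\begin{remark}\label{r1}
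\begin{enumerate}
\item The first bound in \eqref{e:t1a} is always smaller than the bound in \eqref{e:roos}. Indeed, $\sup_{x>0}\sqrt x\,\ee^{-x}I_0(x)=0.4688\dots$, see \cite{BCV}. Treating $x\le\frac12$ and $x>\frac12$ separately, we get
\[
\ee^{-x}I_0(x)\le\min\Big\{\frac1{\sqrt{1+2x}},\frac{0.47}{\sqrt x}\Big\}
<\frac1{\sqrt{\pi(\frac18+x)}}.
\]
If $\varepsilon\le\frac12$, then $\xi'=\xi$. If $\varepsilon>\frac12$, then $\xi'\ge\xi/2$ and $C(\frac1{8\varepsilon})>\sqrt2$. The claim follows in both cases.

\item The leading constant in \eqref{e:t1b} is optimal for both quantities in \eqref{e:ident}. By scaling, we may suppose that $t<1$. Let the entries of $k$ rows be uniform on $\{0,1\}$, and let all other entries vanish. Then $\nu=\frac12$ for the submatrices that meet one of these rows, and $\nu=0$ for the others. If $k\to\infty$ and $k/n\to0$, then $m\xi\sim k/2$ and
\[
d_H(S_n)=\binom{k}{\lfloor k/2\rfloor}2^{-k}\sim\frac1{\sqrt{\pi m\xi}}.
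\]

\item For constant entries, the leading term of \eqref{e:t2} is asymptotically smaller than that of \eqref{e:t1b} by a factor $\sqrt2$, and smaller than the bound \eqref{e:roos} by a factor of at least $2C(\frac14)>3.1$. It is optimal in this class, see Remark~\ref{r2}(c). Because of its second term, \eqref{e:t2} improves on Theorem~\ref{t1} only when $n\xi$ is large.
\end{enumerate}
\end{remark}

For a constant integer matrix and $H=\{1\}$, the number $\xi$ counts only the transpositions that change $S_n$ by $\pm1$. Bounds in terms of $\xi$ can therefore be of the wrong order. Our third result uses all changes up to a level $L$ of our choice.

\begin{theorem}\label{t3}
There is an absolute constant $c_0$ with the following property. Let the $X_{j,r}$ be $\ZZ$-valued, let $L\in\NN$, and put
\[
\sigma^2=\frac{n-1}4\,\EE\big(D^2\one_{\{|D|\le L\}}\big),\qquad
\lambda=\min_{\pi/L\le u\le\pi}m\,\EE\Big(\sin^2\Big(\frac{uD}2\Big)\one_{\{|D|\le L\}}\Big).
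\]
Suppose that $\sigma>0$, and let $\varrho=L/\sigma^2+L^{3/2}\ee^{-\lambda/20}$. Then
\begin{equation}\label{e:t3a}
\dtv{S_n}{1+S_n}\le\frac1{\sqrt{2\pi}\,\sigma}+c_0\varrho.
\end{equation}
If in addition $|D|\le L$ almost surely, then
\begin{equation}\label{e:t3b}
\dtv{S_n}{1+S_n}\ge\conc{S_n}{0}\ge\frac1{\sqrt{2\pi}\,\sigma}-c_0\varrho.
\end{equation}
\end{theorem}

\begin{remark}\label{r2}
\begin{enumerate}
\item Inequality \eqref{e:t3a} needs no moment assumption, and $S_n$ need not be close to normal. If $|D|\le L$ almost surely, then $\sigma^2=\EE\Var(S_n\mid X)$ by \eqref{e:hoeff} below, and this lies between $(1-\frac1n)\Var S_n$ and $\Var S_n$. We have not computed a value for $c_0$.

\item With $\vartheta=P(D=1)$, we have $\sigma^2\ge(n-1)\vartheta/2$ and $\lambda\ge2m\vartheta/L^2$. Thus the leading term in \eqref{e:t3a} never exceeds that in \eqref{e:t2}. A term reflecting periodicity is needed: if all entries are even, then $\dtv{S_n}{1+S_n}=1$ and $\lambda=0$.

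\item Let $X_{j,r}=1$ for $j,r\le m$, and $X_{j,r}=0$ otherwise. Then $|D|\le1$ and $\vartheta\to\frac18$. For $L=1$ we have $\sigma^2=(n-1)\vartheta/2$ and $\lambda=2m\vartheta$. By \eqref{e:t3b}, the ratio of the two sides of \eqref{e:t2} tends to $1$, both for $H=\{1\}$ and for $H=(t,\infty)$ with $t<1$.
\end{enumerate}
\end{remark}

\begin{corollary}\label{c1}
\begin{enumerate}
\item Let the $X_{j,r}$ be Bernoulli random variables with $\sigma^2=\frac{n-1}4\EE D^2>0$. Put $w(j,k,r,s)=R(j,k,r,s)(\{1\})$ and $\chi=\langle\min\{w,1-w\}\rangle$. Then
\[
\Big|\dtv{S_n}{1+S_n}-\frac1{\sqrt{2\pi}\,\sigma}\Big|
\le3c_0\Big(\frac1{\sigma^2}+\ee^{-m\chi/40}\Big).
\]
\item For Spearman's statistic $S_n=\sum_{j=1}^nj\,\Pi(j)$, we have
\[
\dtv{S_n}{1+S_n}=\frac{12}{\sqrt{2\pi}}\,n^{-5/2}+O(n^{-3}).
\]
\end{enumerate}
\end{corollary}

In the situation of (a), Theorem 1.3 of \cite{Roos23} gives an upper bound of order $(1+n\chi)^{-1/2}$. In the situation of (b), we have $\xi=2/n^2$, and the bound \eqref{e:roos} exceeds $1$.

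\section{Proofs}\label{s2}

Theorem~\ref{t1} is proved by splitting the rows into disjoint pairs, as in \cite{Roos23}. For constant entries, conditioning on the pairs discards about half of the variance of $S_n$. To obtain the constants in Theorems~\ref{t2} and \ref{t3}, we therefore work with all $\binom n2$ transpositions at once. Exchangeable pairs were used earlier for smoothness by R\"ollin and Ross \cite{RR}, and for concentration functions by Chen and Fang \cite{CF}.

\begin{lemma}\label{l:basic}
The functional $d_H$ is convex and satisfies $d_H(R*R')\le d_H(R)$ for all distributions $R,R'$. The identities \eqref{e:ident} hold.
\end{lemma}

\begin{proof}
For the first two statements, mix couplings, or add one independent random variable to both coordinates. The first identity in \eqref{e:ident} is the maximal coupling theorem.

For any coupling, $P(Y_0\ge x)\le P(Y_1>x+t)+P(Y_1-Y_0\le t)$. Hence $\conc Yt\le d_{(t,\infty)}(Y)$. Conversely, let $\conc Yt<\alpha<1$, and let $q$ be the quantile function of $Y$. For $0<u<1-\alpha$, the interval $[q(u),q(u+\alpha)]$ has probability at least $\alpha$, so its length exceeds $t$. With $U$ uniform on $(0,1)$, the pair $(q(U),q((U+\alpha)\bmod1))$ shows that $d_{(t,\infty)}(Y)\le\alpha$.
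\end{proof}

We need more notation. Let $N=\binom n2$. For a two-element set $e=\{j,k\}\subseteq\set n$, let $\tau_e$ be the transposition of $j$ and $k$, and let $D_e=D(j,k,\Pi(j),\Pi(k))$. This is the increment of $S_n$ when $\Pi$ is replaced by $\Pi\tau_e$. For a bounded Borel function $f:\RR\to\RR$, put
\[
T_f=\frac1N\sum_ef(D_e).
\]
Let $\Phi$ be a uniform random permutation of $\set n$, independent of $(X,\Pi)$. For $i\in\set m$, put
\begin{gather*}
e_i=\{\Phi(2i-1),\Phi(2i)\},\qquad
J_i=\big(\Phi(2i-1),\Phi(2i),\Pi\Phi(2i-1),\Pi\Phi(2i)\big),\\
D_i=D(J_i)=D_{e_i}.
\end{gather*}
Each $D_i$ has the distribution of $D$, and
\begin{equation}\label{e:cond}
T_f=\EE\Big(\frac1m\sum_{i=1}^mf(D_i)\,\Big|\,X,\Pi\Big).
\end{equation}

We use the hafnian inequality of Roos \cite[Lemma 2.3]{Roos23}, which rests on \cite{Roos20}. It states that, for a uniform random permutation $\Theta$ of $\set n$ and complex numbers $z_i(r,s)$,
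\begin{equation}\label{e:haf}
\Big|\EE\prod_{i=1}^mz_i(\Theta(2i-1),\Theta(2i))\Big|
\le\prod_{i=1}^m\Big(\frac1{n(n-1)}\sum_{r\ne s}|z_i(r,s)|^2\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{l:prod}
For $z:\cJ\to\RR$ and a bounded Borel function $f:\RR\to\RR$, we have
\begin{gather}
\Big|\EE\prod_{i=1}^mz(J_i)\Big|\le\langle z^2\rangle^{m/2},\qquad
\Big|\EE\prod_{i=1}^mf(D_i)\Big|\le\big(\EE f(D)^2\big)^{m/2},\label{e:prod}\\
\Var T_f\le\Var\Big(\frac1m\sum_{i=1}^mf(D_i)\Big)\le\frac2m\Var f(D)\le\frac4{n-1}\EE f(D)^2.\label{e:var}
\end{gather}
\end{lemma}

\begin{proof}
The permutations $\Phi$ and $\Pi\Phi$ are independent and uniform. Apply \eqref{e:haf} to $\Pi\Phi$ with $\Phi$ fixed. The resulting bound is a product over the row pairs $e_i$, and a second application of \eqref{e:haf}, now to $\Phi$, gives the first inequality in \eqref{e:prod}. Given $(\Phi,\Pi)$, the $D_i$ are independent. So the second inequality follows from the first, with $z(j,k,r,s)=\EE f(D(j,k,r,s))$, and Jensen's inequality.

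Now apply the second inequality to $1+\delta(f-\EE f(D))$, and compare the terms of order $\delta^2$ as $\delta\to0$. This yields $\sum_{i<i'}\mathrm{Cov}(f(D_i),f(D_{i'}))\le\frac m2\Var f(D)$. Together with \eqref{e:cond}, it proves \eqref{e:var}.
\end{proof}

The next lemma concerns independent summands. For concentration functions, the method of mixing uniform distributions and applying Sperner theory is due to Leader and Radcliffe \cite{LR} and Ju\v{s}kevi\v{c}ius \cite{Ju}. We construct the mixture from a stationary Markov chain, which works for every $H$.

\begin{lemma}\label{l:indep}
Let $R_1,\dots,R_m$ be distributions on $\RR$, $\nu_i=1-d_H(R_i)$ and $\nu_i'=\min\{\nu_i,\frac12\}$. Then
\begin{align}
d_H(R_1*\dots*R_m)&\le\frac1\pi\int_0^\pi\prod_{i=1}^m\big(1-2\nu_i'\sin^2u\big)^{1/2}\,\dd u,\label{e:ia}\\
d_H(R_1*\dots*R_m)&\le\frac1\pi\int_0^\pi\prod_{i=1}^m\big(1-\nu_i\min\{1,2\sin^2u\}\big)^{1/2}\,\dd u.\label{e:ib}
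\end{align}
\end{lemma}

\begin{proof}
Both right-hand sides are continuous in the $\nu_i$. We may therefore replace each positive $\nu_i$ by a smaller positive number, for which we keep the notation.

\emph{Step 1.} Call $(y_1,\dots,y_\ell)$ an $H$-chain of length $\ell$ if $y_{a+1}-y_a\in H$ for all $a<\ell$. We claim that there is a random $H$-chain, of finite length $\ell_i$, such that a uniformly chosen term of it has distribution $R_i$ and
\begin{equation}\label{e:length}
\EE(1-1/\ell_i)=\nu_i.
\end{equation}
If $\nu_i=0$, take $\ell_i=1$. Otherwise, choose a pair $(Y_0,Y_1)$ with marginals $R_i$ and $P(Y_1-Y_0\in H)>\nu_i$, and extend it to a stationary Markov chain $(Y_a)_{a\in\ZZ}$. Mark the links $(a,a+1)$, independently of each other and of the chain, with probability $\nu_i/P(Y_1-Y_0\in H)<1$. Call a link open if it is marked and $Y_{a+1}-Y_a\in H$. Each link is open with probability $\nu_i$.

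The integers joined to $0$ by open links form an almost surely finite interval. The corresponding $Y_a$ form an $H$-chain $\mathbf y$ of some length $\ell_i$. Let $A_i\in\set{\ell_i}$ be the position of $Y_0$ in $\mathbf y$. By stationarity, $P(\ell_i=\ell,\ A_i=a,\ \mathbf y\in\cdot\,)$ does not depend on $a\in\set\ell$. Hence $A_i$ is uniform given $\mathbf y$. Since $A_i<\ell_i$ exactly when $(0,1)$ is open, \eqref{e:length} follows.

\emph{Step 2.} Choose these chains independently for $i\in\set m$, and condition on them. Then $(A_1,\dots,A_m)$ is uniform on the box $\set{\ell_1}\times\dots\times\set{\ell_m}$. Let $p(\ell_1,\dots,\ell_m)$ be the largest point probability of $A_1+\dots+A_m$. By the symmetric chain theorem \cite{BTK}, the box can be partitioned into $\ell_1\cdots\ell_m\,p(\ell_1,\dots,\ell_m)$ paths, in which every step raises one coordinate by $1$.

Send each point to its successor on its path, and the last point to the first. This map preserves the uniform distribution. Except at last points, it increases the sum of the chosen terms by an element of $H$. Therefore
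\begin{equation}\label{e:scd}
d_H(R_1*\dots*R_m)\le\EE p(\ell_1,\dots,\ell_m).
\end{equation}
Put $K_\ell(u)=\sin(\ell u)/(\ell\sin u)$. For arbitrary independent random lengths, Fourier inversion gives
\begin{equation}\label{e:inv}
\EE p(\ell_1,\dots,\ell_m)\le\frac1\pi\int_0^\pi\prod_{i=1}^m\EE|K_{\ell_i}(u)|\,\dd u
\le\frac1\pi\int_0^\pi\prod_{i=1}^m\big(\EE K_{\ell_i}(u)^2\big)^{1/2}\,\dd u.
\end{equation}

\emph{Step 3.} Fix all lengths except the $i$th, and write $p(\ell)$ for the resulting function. The sum $\sum_{i'\ne i}A_{i'}$ has a log-concave distribution. So its two largest point probabilities $w_1\ge w_2$ are attained at neighbouring integers. Thus $p(1)=w_1$, $p(2)=\frac12(w_1+w_2)$ and $p(\ell)\le w_1-(1-1/\ell)(w_1-w_2)$. By \eqref{e:length},
\[
\EE p(\ell_i)\le w_1-\nu_i'(w_1-w_2)=(1-2\nu_i')p(1)+2\nu_i'p(2).
\]
In \eqref{e:scd} we may therefore replace the $\ell_i$, one after another, by independent lengths that equal $2$ with probability $2\nu_i'$ and $1$ otherwise. Since $K_1=1$ and $K_2=\cos$, \eqref{e:inv} gives \eqref{e:ia}.

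\emph{Step 4.} By \eqref{e:length}--\eqref{e:inv}, inequality \eqref{e:ib} follows from
\begin{equation}\label{e:dir}
K_\ell(u)^2\le1-(1-1/\ell)\min\{1,2\sin^2u\}.
\end{equation}
To prove this, we may assume that $0<u\le\pi/2$. Put $y=\sin^2u$. If $\ell u\le\pi$, then $u\le|a-b|u\le\pi-u$ for distinct $a,b\in\set\ell$, and so
\[
1-K_\ell(u)^2=\frac2{\ell^2}\sum_{a,b\in\set\ell}\sin^2((a-b)u)\ge2(1-1/\ell)y.
\]
If $\ell u>\pi$, then $\ell\ge3$, $y>4/\ell^2$ and $K_\ell(u)^2\le1/(\ell^2y)$. For $y\ge\frac12$ the last bound is at most $1/\ell$, as required. On $[4/\ell^2,\frac12]$, the convex function $y\mapsto1/(\ell^2y)+2(1-1/\ell)y$ is at most $1$, because its values at the endpoints are $\frac14+8(\ell-1)/\ell^3<1$ and $1-1/\ell+2/\ell^2<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Condition on $\Phi$ and on the sets $\Pi(e_i)$, $i\in\set m$. Then $S_n$ has distribution $R(J_1)*\dots*R(J_m)$, with one more factor if $n$ is odd. By Lemma~\ref{l:basic},
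\[
d_H(S_n)\le\EE d_H(R(J_1)*\dots*R(J_m)).
\]
Inserting \eqref{e:ia} and using \eqref{e:prod} under the integral, we obtain
\[
d_H(S_n)\le\frac1\pi\int_0^\pi(1-2\xi'\sin^2u)^{m/2}\,\dd u
\le\frac1\pi\int_0^\pi\ee^{-m\xi'\sin^2u}\,\dd u
\le\frac1\pi\int_0^\pi\frac{\dd u}{1+m\xi'\sin^2u}.
\]
The last two expressions are the bounds in \eqref{e:t1a}.

In the same way, \eqref{e:ib} gives $d_H(S_n)\le\EE\ee^{-xV}$, where $x=m\xi/2$, $V=\min\{1,2\sin^2U\}$ and $U$ is uniform on $(0,\pi)$. For $0\le y<1$, we have $P(V\le y)=\frac2\pi\arcsin\sqrt{y/2}$. Since $\arcsin z\le z+z^3$ on $[0,1]$ and $\frac{\sqrt2}\pi+0.55>1$,
\[
P(V\le y)\le\frac{\sqrt2}\pi y^{1/2}+0.55\,y^{3/2}\qquad\text{for all }y\ge0.
\]
Hence
\[
\EE\ee^{-xV}=\int_0^\infty x\ee^{-xy}P(V\le y)\,\dd y
\le\frac1{\sqrt{2\pi x}}+\frac{0.55\,\Gamma(5/2)}{x^{3/2}},
\]
which implies \eqref{e:t1b}.
\end{proof}

The leading constants in the other two theorems come from the following lemma. For odd functions, it gains a factor $4$ over \eqref{e:var}. Direct summation gives the well-known identities (see \cite{Ho} for the second)
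\begin{equation}\label{e:hoeff}
\frac1N\sum_eD_e=-\frac2{n-1}\big(S_n-\EE(S_n\mid X)\big),\qquad
\Var(S_n\mid X)=\frac{n-1}4\EE(D^2\mid X).
\end{equation}

\begin{lemma}\label{l:odd}
Let $n\ge5$, let $g$ be an odd Borel function with $|g|\le B$, and let $v=\EE g(D)^2>0$. Then
\[
\EE T_g=0,\qquad\EE T_g^2\le\frac v{n-1},\qquad
\EE|T_g|\le\sqrt{\frac{2v}{\pi(n-1)}}+\frac{14B}{n-1}.
\]
If $g(D)=D$ almost surely, then also $\EE|T_g|\ge\sqrt{\frac{2v}{\pi(n-1)}}-\frac{14B}{n-1}$.
\end{lemma}

\begin{proof}
The first statement holds because $D$ is symmetric. We now fix $X$, write $\mathrm E_X$ for the conditional expectation, and put $v_X=\mathrm E_Xg(D)^2$.

Let $\gamma(j,k,r,s)=g(D(j,k,r,s))$ on $\cJ$, and $\gamma=0$ on the rest of $\set n^4$. Then $\gamma$ is antisymmetric in $(j,k)$ and in $(r,s)$. Equip $\bigwedge^2\RR^n$ with the orthonormal basis $\mathbf e_j\wedge\mathbf e_k$, $j<k$, and define operators $G$ and $P_\Pi$ by
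\[
G(\mathbf e_j\wedge\mathbf e_k)=\sum_{r<s}\gamma(j,k,r,s)\,\mathbf e_r\wedge\mathbf e_s,\qquad
P_\Pi(\mathbf e_j\wedge\mathbf e_k)=\mathbf e_{\Pi(j)}\wedge\mathbf e_{\Pi(k)}.
\]
Then $NT_g=\mathrm{tr}(G^*P_\Pi)$, and the Hilbert--Schmidt norm satisfies $\|G\|^2=N^2v_X$.

Let $\iota x=n^{-1/2}x\wedge(1,\dots,1)$ for $x\in\RR^n$. Let $V_1$ be the range of $\iota$ and $V_2$ its orthogonal complement. These are inequivalent, absolutely irreducible representations of the symmetric group, of dimensions $n-1$ and $\binom{n-1}2>n-1$. Indeed, they are the standard representation and its exterior square; see \cite[Proposition 3.12]{FH}. Let $G_i$ be the compression of $G$ to $V_i$, and put $W_i=\mathrm{tr}(G_i^*P_\Pi|_{V_i})/N$. Then $T_g=W_1+W_2$, and Schur's orthogonality relations give
\begin{equation}\label{e:schur}
\mathrm E_XW_1W_2=0,\qquad
\mathrm E_XW_i^2=\frac{\|G_i\|^2}{N^2\dim V_i},\qquad\text{where }
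\|G_1\|^2+\|G_2\|^2\le N^2v_X.
\end{equation}
Hence $\mathrm E_XT_g^2\le v_X/(n-1)$, which proves the second statement. Moreover,
\begin{equation}\label{e:w2}
\mathrm E_X|W_2|\le B\binom{n-1}2^{-1/2}\le\frac{2B}{n-1}.
\end{equation}

Since $\iota\iota^*$ is the orthogonal projection onto $V_1$, we have $NW_1=\mathrm{tr}(\iota^*G^*P_\Pi\iota)$. That is,
\[
W_1=\sum_{j=1}^nc_{j,\Pi(j)},\qquad c_{j,r}=\frac1{nN}\sum_{k,s}\gamma(j,k,r,s).
\]
The matrix $(c_{j,r})$ has zero row and column sums, and $|c_{j,r}|\le2B/n$.

We use Stein's bound for the Wasserstein distance \cite[Theorem 3.7]{Ross}, with the test function $|\cdot|$. It says that, if $(W,W+Z)$ is exchangeable, $\EE(Z\mid W)=-aW$ with $0<a\le1$, and $\EE W^2=\omega^2>0$, then
\[
\Big|\EE|W|-\sqrt{2/\pi}\,\omega\Big|
\le\frac{\sqrt{\Var\EE(Z^2\mid W)}}{\sqrt{2\pi}\,a\omega}+\frac{\EE|Z|^3}{3a\omega^2}.
\]
With $X$ still fixed, take $W=W_1$, and let $Z$ be its increment under a uniform random transposition. By \eqref{e:hoeff} for the matrix $(c_{j,r})$, we have $a=2/(n-1)$ and $\mathrm E_XZ^2=2a\omega^2$. Further, $|Z|\le b:=8B/n$. By \eqref{e:var} for the same matrix, the variance in the first term is at most $2a\,\mathrm E_XZ^4\le4a^2b^2\omega^2$. Thus
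\begin{equation}\label{e:w1}
\Big|\mathrm E_X|W_1|-\sqrt{2/\pi}\,(\mathrm E_XW_1^2)^{1/2}\Big|
\le\Big(\frac2{\sqrt{2\pi}}+\frac23\Big)b\le\frac{12B}n.
\end{equation}
This is also true if $\omega=0$. The upper bound for $\EE|T_g|$ follows from \eqref{e:schur}--\eqref{e:w1} and $\EE\sqrt{v_X}\le\sqrt v$.

Finally, let $g(D)=D$ almost surely. Then $\mathrm E_XT_g^2=v_X/(n-1)$ by \eqref{e:hoeff}, so \eqref{e:schur} forces $W_2=0$. Since $v_X=\mathrm E_XT_{g^2}$, inequality \eqref{e:var} gives $\Var v_X\le4B^2v/(n-1)$. Therefore
\[
\EE\sqrt{v_X}\ge\sqrt v-\frac{\EE|v_X-v|}{\sqrt v}\ge\sqrt v-\frac{2B}{\sqrt{n-1}},
\]
and the lower bound follows from \eqref{e:w1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
For constant entries, $R(j,k,r,s)$ is the mean of two Dirac measures at distance $|D(j,k,r,s)|$. So $\nu(j,k,r,s)=\frac12\one_H(|D(j,k,r,s)|)$, and $\xi=\vartheta$.

For \eqref{e:t2}, we may assume that $(n-1)\vartheta>18$; in particular $n\ge5$. Let $T_+$ and $T_-$ be the proportions of pairs $e$ with $D_e\in H$ and $-D_e\in H$, respectively. Then $\EE T_\pm=\vartheta$ and $T_+-T_-=T_g$, where $g=\one_H-\one_{-H}$ and $\EE g(D)^2=2\vartheta$.

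Fix $X$, and regard $D_e$ and $T_\pm$ as functions of a permutation $\theta$. Whenever $D_e(\theta)\in H$, give the pair $(\theta,\theta\tau_e)$ the mass
\[
\frac1{n!\,N\max\{T_+(\theta),T_-(\theta\tau_e)\}}.
\]
A permutation $\theta$ is the first member of $NT_+(\theta)$ such pairs. Since $D_e(\theta\tau_e)=-D_e(\theta)$, it is the second member of $NT_-(\theta)$ such pairs. Both marginals are thus dominated by the uniform distribution, and we can add mass to obtain a coupling of two uniform permutations. The construction depends on $X$ only through finitely many indicator functions, so it is measurable.

A transposition changes at most $2n-3$ of the numbers $D_e$. Hence $T_-(\theta\tau_e)\le T_-(\theta)+\beta$ with $\beta=4/n$. Writing $x_+=\max\{x,0\}$, we obtain
\[
d_H(S_n)\le\EE Z,\qquad
Z=1-\frac{T_+}{\max\{T_+,T_-+\beta\}}=\frac{(\beta-T_g)_+}{T_-+\beta}\in[0,1].
\]
Put $V=(\beta-T_g)_+$ and $U=(\vartheta-T_--\beta)_+$. Then $\vartheta Z\le V+ZU\le V+U$. On $\{U>0\}$ we have $V+U\le|T_g|+|T_--\vartheta|$ and $U\le|T_--\vartheta|$. Consequently,
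\[
\vartheta Z\le V+\frac{U(V+U)}\vartheta
\le V+\frac{|T_--\vartheta|\,|T_g|+(T_--\vartheta)^2}\vartheta.
\]
By \eqref{e:var}, $\Var T_-\le4\vartheta/(n-1)$. By Lemma~\ref{l:odd}, $\EE T_g^2\le2\vartheta/(n-1)$ and
\[
\EE V\le\beta+\frac12\EE|T_g|\le\sqrt{\frac\vartheta{\pi(n-1)}}+\frac{11}{n-1}.
\]
The Cauchy--Schwarz inequality now gives
\[
\vartheta\,\EE Z\le\sqrt{\frac\vartheta{\pi(n-1)}}+\frac{11+\sqrt8+4}{n-1}.
\]
Since $15+\sqrt8<18$, this proves \eqref{e:t2}.
\end{proof}

For the next lemma and the proof of Theorem~\ref{t3}, we use the assumptions and notation of that theorem. We write $\lesssim$ for an inequality up to an absolute constant factor, $\|Y\|_2=(\EE Y^2)^{1/2}$, and $\Delta F(x)=F(x+1)-F(x)$. Put
\begin{gather*}
g(x)=x\one_{\{|x|\le L\}},\qquad v=\EE g(D)^2=\frac{4\sigma^2}{n-1},\qquad
\Psi(u)=m\,\EE\sin^2\Big(\frac{ug(D)}2\Big),\\
d_i=|g(D_i)|,\qquad M=\frac1m\sum_{i=1}^md_i^2.
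\end{gather*}
Then $2\sigma^2\le mv\le4\sigma^2$ and $\EE M=v$. From \eqref{e:var},
\begin{equation}\label{e:M}
\|M-v\|_2\le\sqrt{2L^2v/m}\le vL/\sigma.
\end{equation}
Let $f_i$ be the probability mass function of the convolution of the uniform distributions on $\{0,d_{i'}\}$, $i'\in\set m\setminus\{i\}$. Define the random variables
\[
s_k=\max_{i\in\set m}\sum_{x\in\ZZ}|\Delta^kf_i(x)|,\qquad k\in\{1,2\}.
\]

\begin{lemma}\label{l:fourier}
If $L\le\sigma$, then $\|s_k\|_2\lesssim\sigma^{-k}+\sqrt L\,\ee^{-\lambda/20}$ for $k\in\{1,2\}$.
\end{lemma}

\begin{proof}
We use the classical Carlson--Beurling argument. For a suitable centre $x_0\in\frac12\ZZ$, the function $u\mapsto\sum_x\Delta^kf_i(x)\ee^{\mathrm iu(x-x_0)}$ equals a constant of modulus one times
\[
\phi(u)=\Big(2\sin\frac u2\Big)^k\prod_{i'\ne i}\cos\frac{d_{i'}u}2.
\]
We have $\sum_x(1+(x-x_0)^2/\sigma^2)^{-1}\le1+\pi\sigma\lesssim\sigma$, because $\sigma\ge L\ge1$. The Cauchy--Schwarz inequality and Parseval's identity therefore give
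\[
\Big(\sum_x|\Delta^kf_i(x)|\Big)^2\lesssim\sigma\int_{-\pi}^\pi\Big(\phi(u)^2+\frac{\phi'(u)^2}{\sigma^2}\Big)\dd u.
\]
Let $\Sigma(u)=\sum_{i'=1}^m\sin^2(d_{i'}u/2)$. A product of the $|\cos(d_{i'}u/2)|$ that omits at most two indices is at most $\ee^{1-\Sigma(u)/2}$. Also, $\sum_{i'}d_{i'}|\sin(d_{i'}u/2)|\le\sqrt{mM\Sigma(u)}$. Hence
\[
|\phi(u)|\lesssim|u|^k\ee^{-\Sigma(u)/2},\qquad
|\phi'(u)|\lesssim\big(|u|^{k-1}+|u|^k\sqrt{mM\Sigma(u)}\big)\ee^{-\Sigma(u)/2}.
\]
These bounds do not depend on $i$. Since $y\ee^{-y/2}\le1$, we get
\[
s_k^2\lesssim\sigma\Big(1+\frac{mM}{\sigma^2}\Big)\int_{-\pi}^\pi(u^2+\sigma^{-2})^k\ee^{-\Sigma(u)/2}\,\dd u.
\]
By \eqref{e:M}, $\|1+mM/\sigma^2\|_2\lesssim1$. By \eqref{e:prod} and the inequality $\ee^{-2y}\le1-\frac45y$ on $[0,1]$, we have $\EE\ee^{-\Sigma(u)}\le\ee^{-2\Psi(u)/5}$. Another application of the Cauchy--Schwarz inequality yields
\begin{equation}\label{e:sk}
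\EE s_k^2\lesssim\sigma\int_{-\pi}^\pi(u^2+\sigma^{-2})^k\ee^{-\Psi(u)/5}\,\dd u.
\end{equation}

For $|u|\le\pi/L$ we have $\Psi(u)\ge mvu^2/\pi^2\ge2\sigma^2u^2/\pi^2$. This range contributes $\lesssim\sigma^{-2k}$ to \eqref{e:sk}. On the remaining range $\Psi\ge\lambda$, so its contribution is
\[
\lesssim\sigma\ee^{-\lambda/10}\int_{-\pi}^\pi\ee^{-\Psi(u)/10}\,\dd u.
\]
Now $\ee^{-\Psi/10}$ is the characteristic function of a $\ZZ$-valued compound Poisson random variable $Y$. A triangular density has a non-negative Fourier transform, and so
\[
\frac1{2\pi}\int_{-\pi}^\pi\ee^{-\Psi(u)/10}\,\dd u=P(Y=0)
\le\frac L\pi\int_{-\pi/L}^{\pi/L}\Big(1-\frac{L|u|}\pi\Big)\ee^{-\Psi(u)/10}\,\dd u\lesssim\frac L\sigma.
\]
Altogether, $\EE s_k^2\lesssim\sigma^{-2k}+L\ee^{-\lambda/10}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
The first inequality in \eqref{e:t3b} follows from $P(S_n=x)=P(S_n\le x)-P(1+S_n\le x)$.

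If $L>\sigma$, then $\lambda\le\Psi(\pi/L)\le\pi^2\sigma^2/L^2<\pi^2$. Hence $\varrho\ge1/\sigma+\frac12$, and the assertions hold with $c_0=2$. So let $L\le\sigma$. Since $\sigma^2\le(n-1)L^2/4$, we then have $n\ge5$.

Note that $d_i$ is determined by $X$, $\Phi$ and the set $\Pi(e_i)$. Let $\cG$ be the $\sigma$-algebra generated by $X$, $\Phi$, all the sets $\Pi(e_i)$, and the restrictions of $\Pi$ to those $e_i$ for which $d_i=0$. Given $\cG$, we can write
\[
S_n=a_0+\sum_{i=1}^md_i\epsilon_i,\qquad g(D_i)=d_i(1-2\epsilon_i),
\]
where $a_0\in\ZZ$ is $\cG$-measurable and the $\epsilon_i$ are independent and uniform on $\{0,1\}$. If $d_i=0$, then $\epsilon_i$ is an auxiliary variable.

Let $F:\ZZ\to[-\frac12,\frac12]$ and $F_i(x)=\EE(F(S_n-d_i\epsilon_i+x)\mid\cG)$. Summation by parts gives $|\Delta^kF_i|\le s_k$ for $k\in\{1,2\}$. For every $i\in\set m$,
\begin{align*}
h:=\EE(\Delta F(S_n)\mid\cG)&=\tfrac12\big(\Delta F_i(0)+\Delta F_i(d_i)\big),\\
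2\,\EE(g(D_i)F(S_n)\mid\cG)&=-d_i\sum_{x=0}^{d_i-1}\Delta F_i(x).
\end{align*}
Hence $|h|\le s_1$. Since $|\Delta F_i(x)-h|\le Ls_2$ for $0\le x\le d_i$,
\[
\big|2\,\EE(g(D_i)F(S_n)\mid\cG)+d_i^2h\big|\le Ld_i^2s_2.
\]
Average over $i$ and take expectations. By \eqref{e:cond}, this gives
\[
\big|2\,\EE(T_gF(S_n))+\EE(Mh)\big|\le L\,\EE(Ms_2)\le L\|M\|_2\|s_2\|_2.
\]
Further, $|\EE(Mh)-v\,\EE\Delta F(S_n)|\le\|M-v\|_2\|s_1\|_2$. Using \eqref{e:M} and Lemma~\ref{l:fourier}, we arrive at
\begin{equation}\label{e:ibp}
\Big|\EE\Delta F(S_n)+\frac2v\EE(T_gF(S_n))\Big|
\le2L\|s_2\|_2+\frac L\sigma\|s_1\|_2\lesssim\varrho.
\end{equation}
The supremum of $|\EE\Delta F(S_n)|$ over all such $F$ is $\dtv{S_n}{1+S_n}$. By Lemma~\ref{l:odd},
\[
\frac2v|\EE(T_gF(S_n))|\le\frac{\EE|T_g|}v\le\frac1{\sqrt{2\pi}\,\sigma}+\frac{7L}{2\sigma^2}.
\]
This proves \eqref{e:t3a}.

Now let $|D|\le L$ almost surely. By independence, all entries of $X$ are then bounded. Let $\mu=\EE S_n$ and $F(x)=\one_{\{x>\mu\}}-\frac12$, so that $\EE\Delta F(S_n)=P(S_n=\lfloor\mu\rfloor)$. Put $Y=\frac2{n-1}(\EE(S_n\mid X)-\mu)$. Since
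\[
\Var\EE(S_n\mid X)=\frac1{n^2}\sum_{j,r}\Var X_{j,r}\le\frac14\EE D^2\le\frac{L^2}4,
\]
we have $\EE|Y|\le L/(n-1)$. By \eqref{e:hoeff}, $Y-T_g=\frac2{n-1}(S_n-\mu)$. Therefore
\[
-T_gF(S_n)=\tfrac12|Y-T_g|-YF(S_n)\ge\tfrac12|T_g|-|Y|.
\]
The lower bound in Lemma~\ref{l:odd} now gives
\[
-\frac2v\EE(T_gF(S_n))\ge\frac1{\sqrt{2\pi}\,\sigma}-\frac{4L}{\sigma^2},
\]
and \eqref{e:t3b} follows from \eqref{e:ibp}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c1}]
(a) Take $L=2$. Fix $(j,k,r,s)\in\cJ$, and let $p=P(X_{j,r}+X_{k,s}=1)$ and $q=P(X_{j,s}+X_{k,r}=1)$. Then $w=(p+q)/2$ and
\[
P(|D(j,k,r,s)|=1)=p+q-2pq\ge2w(1-w)\ge\min\{w,1-w\}.
\]
Since $\sin^2(u/2)\ge\frac12$ on $[\pi/2,\pi]$, we get $\lambda\ge m\chi/2$. Now apply Theorem~\ref{t3}.

(b) Here $D=AB$, where $A$ and $B$ are independent and each is the difference of two distinct, uniformly chosen elements of $\set n$. Take $L=n^2$. From $\EE A^2=n(n+1)/6$ we get $\sigma^2=(n-1)n^2(n+1)^2/144$. By Theorem~\ref{t3}, it suffices to show that $\lambda\gtrsim n$.

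We first note that
\begin{equation}\label{e:fejer}
\EE\sin^2(yB)\gtrsim\min\{1,n^2\sin^2y\}\qquad\text{for all }y\in\RR.
\end{equation}
It is enough to consider $0\le y\le\pi/2$. If $ny\le\pi/2$, use $|\sin(yB)|\ge2y|B|/\pi$. Otherwise $n\sin y\ge\sqrt2$, and so $\EE\sin^2(yB)\ge\frac12(1-K_n(y)^2)\ge\frac14$.

By \eqref{e:fejer},
\[
\EE\sin^2(uAB/2)\gtrsim\EE\min\{1,n^2\sin^2(uA/2)\}.
\]
If $\pi/n^2\le u\le\pi/n$, then $n|\sin(uA/2)|\ge|A|/n$, and the right-hand side is at least $\EE A^2/n^2\ge\frac16$. If $\pi/n\le u\le\pi$, it is at least $\EE\sin^2(uA/2)$, which is $\gtrsim1$ by \eqref{e:fejer}. Hence $\lambda\gtrsim n$.
\end{proof}

\end{document}
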